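\documentclass[12pt]{amsart}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\CC}{\mathbb C}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\KK}{\mathbb K}
\newcommand{\cF}{\mathcal F}
\newcommand{\cU}{\mathcal U}
\newcommand{\cC}{\mathcal C}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\pair}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\id}{Id}
\DeclareMathOperator*{\Res}{Res}

\begin{document}
\title[Global null-controllability of infinite periodic chains]{A Kalman--Hautus test for the global null-controllability of infinite periodic chains of linear differential equations}
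\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the system $\dot y=Ay+Bf$ in $\ell^2$, where $A$ is a one-sided infinite band matrix with eventually periodic diagonals, $B$ is a bounded operator, and the control is bounded in $L^p$, $1<p\le\infty$. We prove that the system is globally null-controllable if and only if three conditions hold: the Kalman condition, a Hautus condition which also involves eigenvectors of polynomial growth, and a new rank condition on the Riemann surface of the symbol of $A$. No stability or genericity is assumed. The rank condition cannot be read from the spectrum and the dimensions of the eigenspaces, and it makes the controllability threshold of an explicit scalar chain a discontinuous function of a coupling constant. For $B=\id$ and rational entries the test is an algorithm, while the same problem on a quadrant of the plane lattice is undecidable.
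\end{abstract}
\maketitle

\section{Statement of the problem}\label{sec:problem}

A finite-dimensional system $\dot y=Ay+Bf$ can be brought to rest from every state by bounded controls exactly when the Kalman condition holds and no eigenvalue of $A$ has positive real part \cite{Son}. Azamov, Ibragimov, Mamayusupov and Ruziboev \cite{AIMR} studied the infinite Jordan block $\dot y_n=\mu y_n+y_{n+1}+f_n$ in $\ell^2$. They proved that it is asymptotically stable precisely for $\mu\le-1$, and that in this range it is globally null-controllable with bounded energy. They asked which conditions of Kalman or Fattorini--Hautus type govern more general systems in $\ell^2$, where the spectrum need not be countable.

The local part of this question is settled by the Kalman condition of Korobov and Rabah \cite{KR}. The global part is, after scaling, the \emph{null-controllability with vanishing energy} of Priola and Zabczyk \cite{PZ}. They characterized it by uniqueness for an operator Riccati equation; see also \cite{vN}. This becomes a condition on the spectrum under additional spectral decomposition hypotheses, for instance for eventually compact semigroups \cite{PZ,PPZ}. Band matrices are in general outside these hypotheses. Their spectrum can fill a region which crosses the imaginary axis, and an exponentially unstable system can be globally null-controllable.

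A related line of work concerns scalar Toeplitz operators. There, analytic continuation between the components of the complement of the symbol curve is used to build functional models and to prove completeness of eigenvectors, under geometric hypotheses on the curve \cite{Sol,Yak,ABCL,FGO}. We use this idea in Step~1 of Section~\ref{sec:absence}.

In this paper we answer the question of \cite{AIMR} for all band matrices with eventually periodic diagonals and all bounded $B$. We turn analytic continuation into a finite procedure of linear algebra. The main point is that nothing is lost in doing so: whenever the procedure stops short, the system fails to be globally null-controllable. Section~\ref{sec:adjoint} treats the adjoint system, Section~\ref{sec:control} contains the proofs of the controllability results, and Section~\ref{sec:disc} discusses their scope.

\medskip
Let $\ell^2=\ell^2(\NN_0,\CC^m)$. A \emph{chain} is a matrix $A=(A_{nl})_{n,l\ge0}$ of $m\times m$ blocks such that
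\[
A_{nl}=a_{l-n}\quad\text{for all but finitely many pairs }(n,l),
\]
where only finitely many $a_j$ are nonzero. Its \emph{symbol} is $a(z)=\sum_j a_jz^j$. Every band matrix with eventually periodic diagonals becomes a chain when its coordinates are grouped by periods. The exceptional blocks describe arbitrary conditions at the end of the chain.

Let $\cU$ be a Hilbert space and let $B:\cU\to\ell^2$ be bounded. Fix $1<p\le\infty$ and $\rho>0$. The system
\begin{equation}\label{eq:sys}
\dot y=Ay+Bf,\qquad y(0)=y^0,
\end{equation}
is \emph{globally null-controllable} if for every $y^0\in\ell^2$ there are $\tau>0$ and $f$ with $\|f\|_{L^p(0,\tau;\cU)}\le\rho$ and $y(\tau)=0$. The case $p=2$ is the energy constraint of \cite{AIMR}, and $p=\infty$ is the constraint $\|f(t)\|\le\rho$. A real system has this property if and only if its complexification does.

We use the bilinear pairing $\pair yx=\sum_n y_n^{\mathsf T}x_n$ and write $A'$ for the transpose of $A$. The adjoint system is
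\begin{equation}\label{eq:adj}
\dot u=-A'u,\qquad u(t)\in\ell^2,\quad t\ge0.
\end{equation}
The first two conditions of the test are the following.
\begin{itemize}
\item[(K)] $B\cU+AB\cU+\dots+A^NB\cU=\ell^2$ for some $N$.
\item[(H)] In the half-plane $\re\la>0$, the equation $A'x=\la x$ has no nonzero solution in $\ell^2$, and it has a nonzero solution of at most polynomial growth for only finitely many $\la$.
\end{itemize}

The third condition needs some notation. Regard $\Delta(\la,z)=\det(\la-a(z))$ as a Laurent polynomial in $z$ over $\CC(\la)$, and let $z_1,\dots,z_k$ be its distinct nonzero roots in an algebraic closure. None of them is constant, because $\Delta$ is monic in $\la$. The field
\[
\KK=\CC(\la,z_1,\dots,z_k)
\]
is the field of meromorphic functions on a compact connected Riemann surface $S$. The set $\Gamma=\bigcup_i\{|z_i|=1\}$ cuts $S$ into finitely many domains, which we call \emph{faces}. Two faces are \emph{adjacent} if their boundaries share an arc. A face is \emph{stable} if its closure contains an arc on which $\re\la\le0$, and \emph{unstable} otherwise.

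For $I\subset\{1,\dots,k\}$ let $V_I$ be the space of sequences $y=(y_n)_{n\ge0}$ in $\KK^m$ such that $Ay=\la y$ and
\begin{equation}\label{eq:modes}
y_n=\sum_{i\in I}P_i(n)z_i^n\quad\text{for all large }n,
\end{equation}
where the $P_i$ are polynomials with coefficients in $\KK^m$. This is a finite-dimensional vector space over $\KK$. For a face $G$ put $I(G)=\{i:|z_i|<1\text{ on }G\}$ and $V_G=V_{I(G)}$. An element of $V_G$ is thus a meromorphic family $y(s)$, $s\in G$, of eigenvectors of $A$ in $\ell^2$.

Let $(R_G)$ be the smallest family of $\KK$-subspaces $R_G\subset V_G$ such that
\begin{equation}\label{eq:rule}
R_G=V_G\ \text{ for stable }G,\qquad R_G\cap V_{G'}\subset R_{G'}\ \text{ for adjacent }G,G'.
\end{equation}
To compute it, start from $R_G=0$ on the unstable faces and repeatedly replace $R_{G'}$ by $R_{G'}+(R_G\cap V_{G'})$. At most $\sum_G\dim V_G$ enlargements can occur. The third condition is
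\begin{itemize}
\item[(R)] $\dim R_G=\dim V_G$ for every face $G$.
\end{itemize}

We begin with a duality statement. It is essentially known (compare \cite{KR,PZ}), and a short proof is included.

\begin{proposition}\label{prop:dual}
Let $A$ be any bounded operator. If \eqref{eq:sys} is globally null-controllable, then \textup{(K)} holds and \eqref{eq:adj} has no nonzero solution with $\|u(t)\|=O(t^{-2})$. Conversely, if \textup{(K)} holds and no nonzero solution of \eqref{eq:adj} tends to $0$, then \eqref{eq:sys} is globally null-controllable.
\end{proposition}

Most of the work goes into the following dichotomy.

\begin{theorem}\label{thm:adj}
Let $A$ be a chain.
\begin{itemize}
\item[(i)] If \textup{(H)} and \textup{(R)} hold, then no nonzero solution of \eqref{eq:adj} tends to $0$ as $t\to+\infty$.
\item[(ii)] If \textup{(H)} or \textup{(R)} fails, then \eqref{eq:adj} has a nonzero solution with $\|u(t)\|=O(t^{-2})$.
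\end{itemize}
\end{theorem}

Together they give our main result.

\begin{theorem}\label{thm:main}
Let $A$ be a chain, let $B$ be bounded, and let $1<p\le\infty$, $\rho>0$. System \eqref{eq:sys} is globally null-controllable if and only if \textup{(K)}, \textup{(H)} and \textup{(R)} hold.
\end{theorem}

The next three examples show what (R) detects.

\begin{corollary}\label{cor:ex}
Let $B=\id$, $\mu,\eps\in\RR$ and $1<p\le\infty$.
\begin{itemize}
\item[(i)] The Jordan block $\dot y_n=\mu y_n+y_{n+1}+f_n$ is globally null-controllable if and only if $\mu<1$.
\item[(ii)] Let $0<c<1$. The system $\dot y_n=\mu y_n-y_{n+2}-cy_{n-1}+f_n$, $y_{-1}=0$, is globally null-controllable if and only if
\[
\mu<\begin{cases}1+c,&0<c<1/4,\\ 1-c,&1/4\le c<1.\end{cases}
\]
\item[(iii)] The system
\[
\dot y_n=8y_{n+1}+f_n,\qquad \dot{\tilde y}_n=\tilde y_{n-1}+4\tilde y_n+2\tilde y_{n+1}+\tilde f_n,\qquad \tilde y_{-1}=\eps y_0,
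\]
is globally null-controllable if and only if $\eps\ne0$. Its symbol, its spectrum, and the dimensions of all eigenspaces of $A$ and $A'$ in $\ell^2$ do not depend on $\eps$.
\end{itemize}
\end{corollary}

Item (i) can also be checked by hand. We include it for comparison with \cite{AIMR} and do not claim it as new. In (ii) the threshold drops from $5/4$ to $3/4$ at $c=1/4$, although the curve $a(\{|z|=1\})$ moves continuously and remains a trefoil with the same winding numbers. Item (iii) rules out any criterion that uses only the spectrum and the dimensions of the eigenspaces.

Finally, the existence of a finite test is a one-dimensional phenomenon. By a \emph{quadrant system} we mean a system \eqref{eq:sys} in $\ell^2(\NN_0^2,\CC^m)$ with nearest-neighbour coupling, in which the coefficients at the site $(n_1,n_2)$ depend only on $\min(n_1,N)$ and $\min(n_2,N)$. The numbers $m$ and $N$ are part of the data.

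\begin{theorem}\label{thm:dec}
Let $B=\id$, $1<p\le\infty$, and let $A$ have rational entries. Global null-controllability is algorithmically decidable for chains and undecidable for quadrant systems.
\end{theorem}

\section{Decaying solutions of the adjoint system}\label{sec:adjoint}

In this section we prove Theorem~\ref{thm:adj}. Fix $n_0\ge1$ such that $a_j=0$ for $|j|>n_0$, and $A_{nl}=a_{l-n}$ unless $n,l<n_0$. We call the sites $0\le n<n_0$ the \emph{head}. Let $E$ be the shift, $(Ey)_n=y_{n+1}$.

The set $\Gamma$ is a finite union of compact regular analytic arcs, and $\la$ is finite on it. We choose finitely many \emph{vertices}, including the singular points of $\Gamma$, which cut it into open arcs called \emph{edges}. We require that along each edge the signs of $\re\la$ and of all $|z_i|-1$ are constant (possibly zero), and that $z_i$, $dz_i$, $d\la$ have no zeros or poles there. More vertices will be added when convenient.

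Put $I(s)=\{i:|z_i(s)|<1\}$. This set has a constant value $I(e)$ on an edge $e$. If $|z_i|=1$ on $e$, then $|z_i|-1$ changes sign across $e$. Hence $e$ separates two different faces $G,G'$, and
\begin{equation}\label{eq:edge}
I(e)=I(G)\cap I(G'),\qquad V_{I(e)}=V_G\cap V_{G'}.
\end{equation}

\subsection{Modes}
Let $\cF$ be the space of finitely supported sequences in $\KK^m$. Let $U$ be the space of sequences $y$ in $\KK^m$ with $(\la-A)y\in\cF$. For $y\in U$, multiplication by the adjugate of $\la-a(E)$ gives the scalar recurrence $(\Delta(\la,E)y)_n=0$ for large $n$. If $Ay=\la y$, it holds for all $n\ge mn_0$, which shows that $\dim V_I<\infty$.

It follows that every $y\in U$ is eventually equal to a unique sum of \emph{modes} $y^{(i)}_n=P_i(n)z_i^n$. Each mode solves $(\la-a(E))y^{(i)}=0$ on $\ZZ$. Its restriction to $\NN_0$ therefore lies in $U$, and $(\la-A)y^{(i)}$ is supported in the head. Let $U_I$ consist of the $y\in U$ of the form \eqref{eq:modes}. Then $\cF\subset U_I$ and $V_I=U_I\cap\ker(\la-A)$.

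In the same way, if $(\la-A')w\in\cF$, then $w$ is eventually a sum of modes $w^{(i)}_n=Q_i(n)z_i^{-n}$. We say that $w$ \emph{avoids} $I$ if $Q_i=0$ for all $i\in I$. Each of these sequences is described by finitely many elements of $\KK$, so it can be evaluated at all but finitely many $s\in S$. If $I(s)=I$, then $y(s)$ decays exponentially for $y\in U_I$, and $w(s)$ grows at most polynomially if $w$ avoids $I$.

\begin{lemma}\label{lem:green}
Let $X\in\cF$, and let $w$ be a sequence in $\KK^m$ such that
\[
\pair{(\la-A)y}{w}=\pair yX\quad\text{for all }y\in U_I.
\]
Then $(\la-A')w=X$ and $w$ avoids $I$. Such a $w$ exists whenever $X$ annihilates $V_I$.
\end{lemma}

\begin{proof}
Taking $y\in\cF$ gives $(\la-A')w=X$. For $y\in U$ and all large $N$,
\begin{align*}
[y,w]&:=\pair{(\la-A)y}{w}-\pair y{(\la-A')w}\\
&\phantom{:}=\sum_{l\le N<n}w_n^{\mathsf T}a_{l-n}y_l-\sum_{n\le N<l}w_n^{\mathsf T}a_{l-n}y_l .
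\end{align*}
So $[y,w]$ depends only on the modes. The quantity $[y^{(i)},w^{(j)}]$ is independent of $N$, and it is a polynomial in $N$ times $(z_i/z_j)^N$. Hence it vanishes for $i\ne j$. For $i\in I$ the hypothesis now gives $[y,w^{(i)}]=[y^{(i)},w]=0$ for every $y\in U$.

Expand $(\la-a(z))^{-1}$ as a formal Laurent series in $z^{-1}$, substitute $E$ for $z$, and apply the result to a sequence $\xi$ supported at one distant site. We obtain a sequence $y\in U$ which vanishes on the head and satisfies $(\la-A)y=\xi$. Then $0=[y,w^{(i)}]=\pair\xi{w^{(i)}}$. Thus $Q_i=0$.

If $X$ annihilates $V_I$, then $(\la-A)y\mapsto\pair yX$ is a well defined linear functional on $(\la-A)U_I\subset\cF$. Any linear extension to $\cF$ is given by a sequence $w$.
\end{proof}

Call $I$ \emph{active} if $I(s)=I$ for infinitely many $s$ with $\re\la(s)>0$.

\begin{lemma}\label{lem:H}
The following are equivalent.
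\begin{itemize}
\item[(a)] The equation $A'x=\la x$ has a nonzero polynomially bounded solution for only finitely many complex $\la$ with $\re\la>0$.
\item[(b)] No nonzero solution of $A'w=\la w$ over $\KK$ avoids an active set.
\item[(c)] $(\la-A)U_I=\cF$ for every active $I$.
\end{itemize}
\end{lemma}

\begin{proof}
Evaluation at points of $S$ shows that (a) implies (b). If $(\la-A)U_I\ne\cF$, some $w\ne0$ annihilates this subspace. So (b) implies (c) by Lemma~\ref{lem:green} with $X=0$.

Assume (c). For each active $I$ and each coordinate vector $\xi$ at a site $n<2mn_0$, choose $y\in U_I$ with $(\la-A)y=\xi$. For all but finitely many $s$ with $\re\la(s)>0$, the set $I(s)$ is active, these sequences can be evaluated at $s$, and $\Delta(\la(s),\cdot)\not\equiv0$. Take such an $s$ and a polynomially bounded $x$ with $A'x=\la(s)x$. Then
\[
\pair\xi x=\pair{y(s)}{(\la(s)-A')x}=0,
\]
so $x_n=0$ for $n<2mn_0$. The recurrence $(\Delta(\la(s),E^{-1})x)_n=0$, $n\ge mn_0$, gives $x=0$.
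\end{proof}

\subsection{Absence of decaying solutions}\label{sec:absence}
Let $u(t)=e^{-tA'}x$ tend to $0$. For $\re\la<0$ put
\[
v(\la)=-\int_0^\infty e^{t\la}u(t)\,dt .
\]
Then $(\la-A')v(\la)=x$ and $\|v(\la)\|\le C/|\re\la|$. For $y\in U_I$ the function
\[
F_y(s)=\pair{y(s)}x
\]
is meromorphic on the open set where $|z_i|<1$ for all $i\in I$. On the part of this set where $\re\la<0$ we have
\begin{equation}\label{eq:Fv}
F_y=\pair{(\la-A)y}{v(\la)} .
\end{equation}
The next lemma deals with edges that lie over the imaginary axis.

\begin{lemma}\label{lem:axis}
Let $\re\la=0$ on an edge $e$, let $G$ be the face on the side of $e$ where $\re\la>0$, and let $y\in U_{I(G)}$. Away from finitely many points, $F_y$ continues analytically from $G$ across $e$, and the continuation is the right-hand side of \eqref{eq:Fv}.
\end{lemma}

\begin{proof}
Let $\phi$ be a smooth function supported in a short subarc of $e$ on which $y$ and its modes have no poles. Put $Y(t)=\int_e\phi e^{t\la}y\,d\la$. Integration by parts shows that $Y_n(t)$ decays rapidly in $n$. We claim that
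\begin{equation}\label{eq:claim}
\pair{Y(t)}{u(t)}\to0\quad\text{as }t\to+\infty .
\end{equation}
This is clear if $y\in\cF$, or if $y$ is a mode with $|z_i|<1$ on $e$, since then $Y(t)$ is bounded. It remains to consider a mode with $z_i=e^{\mathrm i\theta}$ on $e$. Here $\la(\theta)$ is imaginary and $\la'(\theta)\ne0$.

Define $Y_n(t)$ for all $n\in\ZZ$, and remove the powers of $n$ by integration by parts. This gives
\[
Y_n(t)=\int\Theta(t,\theta)e^{t\la(\theta)+\mathrm in\theta}\,d\theta ,
\]
where $\Theta$ is a polynomial in $t$ with smooth compactly supported coefficients. The equation $\dot Y=a(E)Y$ means that $\partial_t\Theta=(a(e^{\mathrm i\theta})-\la(\theta))\Theta$. Hence the sequence $Y^j$ obtained by replacing $\Theta$ with $\partial_t^j\Theta$ solves the same equation on $\ZZ$.

Therefore $\frac d{dt}\pair{Y^j}u$, with the pairing taken over $n\ge0$, involves only finitely many coordinates of $Y^j$. Each of them is $O(t^{-\infty})$ because $\la'\ne0$. So $\pair{Y^j(t)}{u(t)}=c_j+O(t^{-\infty})$ with constants $c_j$. By Taylor's formula, the finite sum $\sum_j(-t)^jY^j(t)/j!$ has amplitude $\Theta(0,\theta)$. By Parseval's identity it is bounded in $\ell^2(\ZZ)$. Since $u(t)\to0$, the polynomial $\sum_jc_j(-t)^j/j!$ tends to $0$. Thus $c_0=0$, which is \eqref{eq:claim}.

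Return to a general $y\in U_{I(G)}$. Integrating $\frac d{dt}\pair Yu=\pair{\dot Y-AY}u$ and using \eqref{eq:claim}, we get
\[
\Big\langle\int_e\phi y\,d\la,\,x\Big\rangle=-\int_0^\infty\Big\langle\int_e\phi e^{t\la}(\la-A)y\,d\la,\,u(t)\Big\rangle dt .
\]
Use $\la$ as a local coordinate. The left side is the limit of $\int\phi(\la)F_y(\la+\eps)\,d\la$ as $\eps\downarrow0$. The right side is the corresponding limit for $\pair{(\la-A)y}v$ evaluated at $\la-\eps$. Indeed, integration by parts gives rapid decay in $n$ and in $t$, respectively, uniformly in $\eps$. Both holomorphic functions are bounded by a power of $1/|\re\la|$, and we have shown that their distributional boundary values agree. Such functions continue each other \cite[Section~3.1]{Hor}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adj}\textup{(i)}]
We must show that $x=0$.

\textbf{Step 1. $F_y=0$ on $G$ for every face $G$ and every $y\in V_G$.}
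Let $N_G$ be the $\KK$-subspace of those $y\in V_G$ with $F_y=0$ on $G$. A stable face either contains a point with $\re\la<0$ or has an edge as in Lemma~\ref{lem:axis}. In both cases \eqref{eq:Fv} gives $N_G=V_G$. If $G,G'$ are adjacent and $y\in N_G\cap V_{G'}$, then $F_y$ is meromorphic across a common edge by \eqref{eq:edge}, so $y\in N_{G'}$. Thus $(N_G)$ satisfies \eqref{eq:rule}, and (R) gives $N_G=V_G$.

\textbf{Step 2. The head coordinates of $(\la-A')^{-1}x$, $|\la|>\|A\|$, are rational.}
Fix a coordinate vector $\xi$ in the head. We define a function $v_\xi$ on $S$. Where $\re\la<0$, put $v_\xi=\pair\xi{v(\la)}$. If a face $G$ meets $\{\re\la>0\}$, then (H) and Lemma~\ref{lem:H} provide $y\in U_{I(G)}$ with $(\la-A)y=\xi$, and we put $v_\xi=F_y$ on $G$. By Step~1 this does not depend on the choice of $y$. By \eqref{eq:Fv} the two definitions agree where both apply.

If $\re\la>0$ on an edge $e$, then $I(e)$ is active. One $y\in U_{I(e)}$ then serves for both neighbouring faces, so $v_\xi$ is meromorphic across $e$. Edges with $\re\la=0$ are covered by Lemma~\ref{lem:axis}. Hence $v_\xi$ is holomorphic on $S$ outside a finite set, and it is meromorphic off $\Gamma$.

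Let $\zeta$ be a local coordinate centred at an exceptional point of $\Gamma$. Estimating $\|y(s)\|$ from \eqref{eq:modes}, we find that almost everywhere near this point
\[
|v_\xi|\le C\Big(|\zeta|\,|\re\la|\prod_i\min\big(1,\big|\log|z_i|\big|\big)\Big)^{-N}
\]
for some $N$. If $\psi$ is holomorphic and nonconstant, then $|\re\psi|^{-\eps}$ is integrable near a given point for small $\eps>0$. By H\"older's inequality, $|v_\xi|^\eps$ is integrable near $\zeta=0$ for some $\eps>0$. This function is subharmonic for $\zeta\neq0$. Averaging it over the disc with centre $\zeta$ and radius $|\zeta|/2$ gives $|v_\xi(\zeta)|^\eps\le C|\zeta|^{-2}$. So the singularity is at most a pole, and $v_\xi\in\KK$.

For $|\la|>\|A\|$ we have $v_\xi=\pair\xi{(\la-A')^{-1}x}$, which depends on $\la$ only. Therefore $v_\xi\in\CC(\la)$.

\textbf{Step 3. Some nonzero polynomial in $A'$ annihilates $x$.}
Let $\chi(\la)$ be a common denominator of the finitely many functions $v_\xi$. For this step we may replace $x$ by $\chi(A')x$, whose orbit also tends to $0$. The new functions $v_\xi$ differ from $\chi v_\xi$ by polynomials and vanish at infinity, so they are zero. This has two consequences.

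First, every $(A')^jx$ vanishes on the head. If $\hat x(z)=\sum x_nz^n$, the generating function of $(A')^jx$ is therefore $(a(z)^{\mathsf T})^j\hat x(z)$. Second, by Steps 1 and 2 and \eqref{eq:Fv}, $F_y=0$ on $G$ whenever $y\in U_{I(G)}$ and $(\la-A)y$ is supported in the head.

Apply the second fact to the modes
\[
y_n=\Res_{z=z_i}z^{n+l}(\la-a(z))^{-1}\eta,\qquad l\ge0,\quad\eta\in\CC^m .
\]
We find that, for all complex $\la$ outside a finite set, the function $z\mapsto\hat x(z)^{\mathsf T}(\la-a(z))^{-1}$ has no poles in $0<|z|<1$. Write $\Delta=\chi_0(\la)\Delta_1(\la,z)$, where $\chi_0$ is the greatest common divisor of the coefficients of the powers of $z$. Then $\Delta_1(\la,\cdot)\not\equiv0$ for every complex $\la$. Consider
\[
H(\la,z)=\chi_0(\la)\,\hat x(z)^{\mathsf T}(\la-a(z))^{-1}
\]
on $\CC\times\{0<|z|<1\}$. It can be singular only where $\Delta_1=0$. Apart from finitely many points, this curve is locally a graph $z=z_i(\la)$, along which we have just excluded a pole. By Hartogs' theorem $H$ is holomorphic. Integration in $\la$ over a large circle gives $\hat x(z)^{\mathsf T}\chi_0(a(z))=0$, that is, $\chi_0(A')x=0$. This completes Step~3.

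Thus the original vector $x$ generates a finite-dimensional $A'$-invariant subspace, on which $e^{-tA'}\to0$. If $x\ne0$, this subspace contains an eigenvector with $\re\la>0$, contrary to (H).
\end{proof}

\subsection{Construction of decaying solutions}
The solutions will be contour integrals of modes, as in the Ehrenpreis--Fokas method \cite{Fok}. We first estimate such integrals.

\begin{lemma}\label{lem:packet}
Let $\gamma\subset S$ be a compact regular analytic arc on which $\la$ is finite. Suppose that on its interior $\re\la>0$, $I(s)=I$, and $z_i$, $dz_i$ have no zeros or poles. Let $w$ satisfy $(\la-A')w\in\cF$ and avoid $I$, and suppose that $w$ and its modes have no poles on the interior of $\gamma$. Let $\delta$ denote the distance to the endpoints. There is $M$ such that
\[
\Big\|\int_\gamma\phi e^{-t\la}w\,d\la\Big\|_{\ell^2}\le C_\phi(1+t)^{-2},\qquad t\ge0,
\]
for every smooth $\phi$ on the interior of $\gamma$ with $\phi^{(j)}=O(\delta^{M-j})$ for all $j\ge0$.
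\end{lemma}

\begin{proof}
By analyticity, $\re\la\ge c\delta^\nu$ on $\gamma$ for some $c,\nu>0$. Every element of $\KK$ that occurs below is bounded on $\gamma$ by a power of $1/\delta$, and so is each of its derivatives. For large $n$, $w_n$ is a sum of terms $\beta n^jz_i^{-n}$ with $\beta\in\KK^m$ and $|z_i|\ge1$ on $\gamma$.

Integrate such a term by parts $j+1$ times, using $z_i^{-n}\,dz_i/z_i=-n^{-1}d(z_i^{-n})$. For large $M$ there are no boundary terms, and the contribution is at most
\[
Cn^{-1}(1+t)^{j+1}\sup_\gamma\delta^{M-M_0}e^{-ct\delta^\nu}\le C'n^{-1}(1+t)^{j+1-(M-M_0)/\nu},
\]
where $M_0$ does not depend on $M$. The finitely many remaining coordinates are estimated in the same way, without integration by parts. Now take $M$ large.
\end{proof}

The amplitudes on different edges have to be matched, which is a Riemann--Hilbert problem on $\Gamma$. We solve it by R\"ohrl's method of gluing local solutions into a vector bundle \cite{Roh}. Call a function near a vertex \emph{moderate} if it is holomorphic on the universal covering of a punctured coordinate disc, and is bounded by a power of $1/|\zeta|$ as $\zeta\to0$ in each sector of finite opening. Orient the edges. When an edge $e$ is under discussion, $G$ denotes the face on its left and $G'$ the face on its right.

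\begin{lemma}\label{lem:RH}
For each edge $e$ let $g_e\in GL_r(\KK)$ be holomorphic and invertible on $e$. There are meromorphic $r\times r$ matrices $\Phi_G$ on the faces, with $\det\Phi_G\not\equiv0$, which extend meromorphically across the edges and satisfy $\Phi_G=\Phi_{G'}g_e$ on $e$. They have finitely many poles on the faces and edges. In each sector at a vertex they are restrictions of moderate functions.
\end{lemma}

\begin{proof}
Near a point which is not a vertex, holomorphic invertible local solutions clearly exist. Near a vertex, we take a multivalued matrix $Y$ in one sector and multiply it by the successive matrices $g_e^{\pm1}$ as we go round. The result closes up exactly when
\begin{equation}\label{eq:mon}
\sigma Y=Yg .
\end{equation}
Here $\sigma$ is continuation once around $\zeta=0$, and $g$ is an invertible matrix of meromorphic germs. We need a moderate solution of \eqref{eq:mon} which is invertible for small $\zeta\ne0$.

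Suppose first that $g=\zeta^le^{h(\zeta)}(1+J)$, where $l\in\ZZ$, $h$ is a holomorphic scalar, and $J$ is meromorphic and nilpotent. With $\tau=(2\pi\mathrm i)^{-1}\log\zeta$ put
\begin{equation}\label{eq:Y}
Y=\exp\big(\pi\mathrm il\,\tau(\tau-1)+\tau h\big)\sum_j\binom\tau jJ^j .
\end{equation}
Since $\sigma\tau=\tau+1$, this solves \eqref{eq:mon}. In a sector $\re\tau$ is bounded, so the real part of the exponent is $O(\log(1/|\zeta|))$. Thus $Y$ and $Y^{-1}$ are moderate.

In general, Puiseux's theorem shows that $g$ has a Jordan form over the meromorphic germs in $\eta=\zeta^{1/\kappa}$ for some $\kappa$. Applying \eqref{eq:Y} in the variable $\eta$ to the blocks of $g^\kappa$, we find a moderate invertible $Z$ with $\sigma^\kappa Z=Zg^\kappa$. The matrices
\[
Y_l=\sum_{j=0}^{\kappa-1}\sigma^j(\eta^lZ)\,g^{-j},\qquad0\le l<\kappa,
\]
solve \eqref{eq:mon}, and $\sum_l\eta^{-l}Y_l=\kappa Z$. So some $r$ of their rows form a solution $Y$ with $\det Y\not\equiv0$. The quotient of $\det Y$ by the scalar solution \eqref{eq:Y} for $\det g$ is single-valued and moderate, hence meromorphic. Thus $\det Y$ has no zeros for small $\zeta\neq0$.

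Cover $S$ by finitely many open sets carrying such local solutions $\Phi^\alpha$, with no vertex in an overlap. The matrices $C_{\alpha\beta}=\Phi^\alpha(\Phi^\beta)^{-1}$ have no jumps across the edges, so they form a holomorphic cocycle. Every holomorphic vector bundle on a compact Riemann surface has a meromorphic frame \cite{Gun}. That is, there are meromorphic matrices $M_\alpha$ with $\det M_\alpha\not\equiv0$ and $M_\alpha C_{\alpha\beta}=M_\beta$. Take $\Phi=M_\alpha\Phi^\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adj}\textup{(ii)}]
A function that is bounded in $\ell^2$ and solves \eqref{eq:adj} coordinatewise is Lipschitz in $\ell^2$, and hence is a solution. We use this in both cases below.

\textbf{Condition (H) fails.}
If $A'x=\la x$ with $0\ne x\in\ell^2$ and $\re\la>0$, take $u=e^{-t\la}x$. Otherwise Lemma~\ref{lem:H} gives a nonzero solution of $A'w=\la w$ which avoids an active set $I$. Some edge or face then contains a short arc $\gamma$ as in Lemma~\ref{lem:packet}. Take $u(t)=\int_\gamma\phi e^{-t\la}w\,d\la$, where the smooth function $\phi$ has compact support in the interior of $\gamma$ and is chosen so that $u(0)\ne0$.

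\textbf{Condition (R) fails.}
Fix a face $G_0$ and $y\in V_{G_0}\setminus R_{G_0}$. The face $G_0$ is unstable. Let $\mathcal E$ be the set of edges that border an unstable face. On the closure of an unstable face $\la$ is finite, and $\re\la>0$ on every $e\in\mathcal E$.

Let $r=\max_G\dim V_G$. Every linear functional on $V_G$ is given by an element of $\cF$. So we can choose columns $X_G\in\cF^r$ such that the map
\[
j_G=\pair\cdot{X_G}:V_G\to\KK^r
\]
has kernel $R_G$. For stable $G$ we take $X_G=0$. By \eqref{eq:rule} and \eqref{eq:edge}, for each edge $e$ the restrictions of $j_G$ and $j_{G'}$ to $V_{I(e)}$ have the same kernel. Hence there is $g_e\in GL_r(\KK)$ with
\[
j_{G'}=g_ej_G\quad\text{on }V_{I(e)} .
\]
The entries of $g_eX_G-X_{G'}$ annihilate $V_{I(e)}$. By Lemma~\ref{lem:green} there is a column $W_e$ of sequences avoiding $I(e)$ such that
\[
(\la-A')W_e=g_eX_G-X_{G'} .
\]

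Add the poles of $g_e^{\pm1}$ on $e$ to the vertices and apply Lemma~\ref{lem:RH}. Since $j_{G_0}y\ne0$, some row $\varphi=(\varphi_G)$ of $\Phi$ satisfies $\varphi_{G_0}j_{G_0}y\not\equiv0$. Add to the vertices all poles on $\Gamma$ of $\varphi$, of the $X_G$, and of the $W_e$ and their modes. Put
\[
x_G=\varphi_GX_G,\qquad w_e=\varphi_{G'}W_e .
\]
Then $x_G=0$ on stable faces, and
\begin{equation}\label{eq:jump}
(\la-A')w_e=x_G-x_{G'}\quad\text{on }e .
\end{equation}

We may multiply $\varphi$ by any nonzero polynomial in $\la$. Since $\varphi$ is moderate and has finitely many poles, we can arrange in this way that each $x_G$ is holomorphic in $G$ and continuous on its closure. By Cauchy's estimates in sectors, we can also arrange that on each $e\in\mathcal E$ the entries of $\varphi_{G'}$ satisfy the bounds required in Lemma~\ref{lem:packet} for the entries of $W_e$.

Choose $s_0\in G_0$ at which $y$ can be evaluated and $\pair{y(s_0)}{x_{G_0}(s_0)}\ne0$. We also require that $\la_0=\la(s_0)$ is a regular value of $\la$ outside $\la(\Gamma)$. Choose $h\in\KK$, regular on the affine curve $\{\la\ne\infty\}$, which equals $1$ at $s_0$ and $0$ at the other points of $\la^{-1}(\la_0)$. Define
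\[
u(t)=\frac1{2\pi\mathrm i}\sum_{e\in\mathcal E}\int_ehe^{-t\la}w_e\,d\la .
\]
Lemma~\ref{lem:packet} gives $\|u(t)\|\le C(1+t)^{-2}$. By \eqref{eq:jump} and Cauchy's theorem,
\[
\dot u+A'u=-\frac1{2\pi\mathrm i}\sum_{G\text{ unstable}}\int_{\partial G}he^{-t\la}x_G\,d\la=0 .
\]

It remains to show that $u(0)\ne0$. By Lemma~\ref{lem:packet} the sequence
\[
\tilde v=\frac1{2\pi\mathrm i}\sum_{e\in\mathcal E}\int_e\frac{hw_e}{\la-\la_0}\,d\la
\]
lies in $\ell^2$. From \eqref{eq:jump} and the residue theorem we get $(\la_0-A')\tilde v=x_{G_0}(s_0)-u(0)$. Pairing with the eigenvector $y(s_0)$ of $A$ gives
\begin{equation}\label{eq:nonzero}
\pair{y(s_0)}{u(0)}=\pair{y(s_0)}{x_{G_0}(s_0)}\ne0 .
\end{equation}
Thus $u$ is the required solution.
\end{proof}

\section{Null-controllability}\label{sec:control}

\begin{proof}[Proof of Proposition~\ref{prop:dual}]
The states that can be steered to $0$ in time $\tau$ form the set
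\[
\cC_\tau=\Big\{-\int_0^\tau e^{-tA}Bf(t)\,dt:\ \|f\|_{L^p}\le\rho\Big\}.
\]
These sets are convex, balanced and weakly compact, and they increase with $\tau$. The support function of $\cC_\tau$ is $\rho\|B^*e^{-tA^*}x\|_{L^q(0,\tau)}$, where $1/p+1/q=1$, so that $1\le q<\infty$. The functions $e^{-tA^*}x$ are the complex conjugates of the solutions of \eqref{eq:adj}. Also, (K) is equivalent to the existence of $N$ and $c>0$ with
\begin{equation}\label{eq:K}
\sum_{j\le N}\|B^*(A^*)^jx\|\ge c\|x\|\quad\text{for all }x .
\end{equation}

Suppose that $\cC=\bigcup_\tau\cC_\tau$ is the whole space. By Baire's theorem some $\cC_\tau$ contains a ball about $0$. Hence $\sup_{t\le\tau}\|B^*e^{-tA^*}x\|\ge c\|x\|$, and truncation of the exponential series gives \eqref{eq:K}. The support function of $\cC$ is infinite at every $x\ne0$, so no nonzero solution of \eqref{eq:adj} is $O(t^{-2})$.

Conversely, \eqref{eq:K} implies
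\begin{equation}\label{eq:obs}
\|B^*e^{-tA^*}x\|_{L^q(0,1)}\ge c'\|x\|\quad\text{for some }c'>0 .
\end{equation}
Indeed, suppose the left side tends to $0$ along unit vectors $x_l$. For any unit vectors $\eta_l\in\cU$, the entire functions $(B^*e^{-tA^*}x_l,\eta_l)_{\cU}$ are locally uniformly bounded and tend to $0$ in $L^1(0,1)$. By Montel's theorem all their derivatives at $0$ tend to $0$, which contradicts \eqref{eq:K}.

By \eqref{eq:obs}, the convex set $\cC$ contains a ball about $0$. If it is not the whole space, its support function is therefore finite at some $x\ne0$. Then \eqref{eq:obs} gives
\[
c'\|e^{-\tau A^*}x\|\le\|B^*e^{-tA^*}x\|_{L^q(\tau,\tau+1)}\to0\quad\text{as }\tau\to+\infty,
\]
so \eqref{eq:adj} has a nonzero solution tending to $0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If (K), (H) and (R) hold, apply Theorem~\ref{thm:adj}(i) and the second part of Proposition~\ref{prop:dual}. If the system is globally null-controllable, the first part of that proposition gives (K), and together with Theorem~\ref{thm:adj}(ii) it gives (H) and (R).
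\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ex}]
Condition (K) is trivial for $B=\id$.

\textbf{Item (i).}
The equation $A'x=\la x$ has no nonzero solutions at all, so (H) holds. Here $z_1=\la-\mu$, and there are two faces. Outside the disc $|\la-\mu|<1$ we have $V_G=0$, and inside it $\dim V_G=1$. Thus (R) holds exactly when the disc is stable, that is, when $\mu<1$.

\textbf{Item (ii).}
Put $\omega=\mu-\la$ and $b(z)=z^2+c/z$. The $z_i$ are the roots of $z^3-\omega z+c$. Their product is $-c$, so one of them always lies in the open unit disc. A polynomially bounded solution of $A'x=\la x$, extended by $x_{-1}=x_{-2}=0$, therefore satisfies a recurrence of order at most two, and so it vanishes. Thus (H) holds. Moreover,
\[
V_I=\Big\{\Big(\sum_{i\in I}\alpha_iz_i^{n+1}\Big)_{n\ge0}:\ \alpha_i\in\KK,\ \sum_{i\in I}\alpha_i=0\Big\}.
\]
So $V_{\{1,2,3\}}$ is a plane, the three pairs give three different lines in it, and $V_I=0$ for $|I|=1$.

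The faces are the components of the preimages in $S$ of the regions into which the curve $b(\{|z|=1\})$ cuts the $\omega$-plane. By Vieta's formulas, the only multiple points of this curve are the three double points $-(1-c^2)e^{2\pi\mathrm ij/3}$. The curve is a trefoil. It bounds a central triangle, three petals and the exterior, where respectively $3$, $2$ and $1$ roots lie in the unit disc.

Let $L$ be the petal bounded by the arcs through $b(1)=1+c$ and $b(-1)=1-c$. The function $\re b(e^{\mathrm i\theta})=2\cos^2\theta+c\cos\theta-1$ is convex in $\cos\theta$. Hence the supremum of $\re\omega$ is $1+c$ on $L$, $1-c$ on the centre, and $(1-c^2)/2<1-c$ on the other two petals. Each supremum is attained at only finitely many boundary points.

If $\mu\ge1+c$, only the exterior faces are stable, all $R_G$ vanish, and (R) fails. If $\mu<1-c$, the faces over the centre are stable. Each face over a petal is adjacent to one of them, so (R) holds.

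Now let $1-c\le\mu<1+c$. The stable faces are those over $L$ and over the exterior. At each of the three finite branch points the roots have moduli $(c/2)^{1/3}$, $(c/2)^{1/3}$ and $2(c/2)^{1/3}$. So these points lie in the centre exactly when $c<1/4$.

If $c<1/4$, the preimage of the centre is therefore a single face $G$. It is adjacent to all faces over $L$. The Galois group is transitive on the roots, so these faces realize all three pairs $I$. Hence $R_G$ contains three different lines and equals $V_G$. As before, (R) follows.

If $c\ge1/4$, each face $G$ over the centre projects onto it bijectively. Along each open side of the triangle exactly one root has modulus one. Different sides correspond to different roots, because the two sides at a corner give two different points of the unit circle. So the three sides determine the three different lines of $V_G$. Assign to $G$ the line of the side facing $L$. Assign to each face over $L$ its whole space, and to all other faces the space $0$. This family satisfies \eqref{eq:rule}, so (R) fails.

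\textbf{Item (iii).}
Here $z_1=\la/8$, and $z_2,z_3$ solve $4+2z+z^{-1}=\la$. Since $z_2z_3=1/2$, at least one of these two roots lies in the open unit disc. Both do exactly when $\la$ is inside the ellipse $4+2e^{\mathrm i\theta}+e^{-\mathrm i\theta}$, which lies in $\{\re\la\ge1,\ |\la|\le7\}$.

For a polynomially bounded solution of $A'x=\la x$, the second component vanishes as in (ii), and then the first vanishes as in (i). So (H) holds and $A'$ has no eigenvalues. For every $\eps$, solving first for $y$ and then for $\tilde y$ shows that $\dim\ker(\la-A)$ is $2$ inside the ellipse, $1$ elsewhere in $|\la|<8$, and $0$ otherwise. Since $A$ is block triangular, its spectrum is $\{|\la|\le8\}$.

The branch points are the foci, so there is one face $G$ over the interior of the ellipse. It is the only unstable face, and $\dim V_G=2$. Its two neighbours have $I=\{1,2\}$ and $I=\{1,3\}$. Their spaces are spanned by $(z_1^n,\eps z_2^{n+1})$ and $(z_1^n,\eps z_3^{n+1})$. These two sequences span $R_G$, and they are independent exactly when $\eps\ne0$.
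\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dec}]
\textbf{Chains.}
We use quantifier elimination over $\RR$ and the algorithms that compute connected components, closures and dimensions of semialgebraic sets \cite{BPR}.

The spaces $V_I$ are given by finite linear systems over the explicit function field $\overline{\mathbb Q}(\la,z_1,\dots,z_k)$. A primitive element represents $S$, minus finitely many points, as an explicit curve in $\CC^2$. Deleting these points affects neither the connectedness nor the adjacency of faces. Hence the faces, their sets $I(G)$, their adjacency and their stability can be computed. The procedure following \eqref{eq:rule} then decides (R).

For the finitely many $\la$ with $\Delta(\la,\cdot)\equiv0$, the matrix $\la-a(z)^{\mathsf T}$ has a polynomial null vector, so $A'$ has a finitely supported eigenvector. For every other $\la$, each solution of $A'x=\la x$ is an exponential polynomial for $n\ge2mn_0$, with the number of terms and the degrees bounded by $2mn_0$. Whether it lies in $\ell^2$, or is polynomially bounded, is read from the moduli of the bases that occur. So the two sets of $\la$ in (H) are computable semialgebraic sets, and (H) is decidable.

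\textbf{Quadrant systems.}
A reversible two-counter machine defines a partial injective map $\psi$ on $Q\times\NN_0^2$, where $Q$ is finite. A step changes at most one counter, by at most one, and depends only on the state in $Q$ and on which counters are zero. By Morita's theorem \cite{Mor} these machines are universal, so their halting problem is undecidable. It is then also undecidable whether the forward orbit of a given configuration $c_0$ is finite, since a finite orbit can be followed until it halts or repeats.

Delete the transition into $c_0$ if there is one. This does not affect the finiteness of the orbit. Define a permutation $\Pi$ of $Q\times\NN_0^2\times\{\pm\}$ by the usual reversal device:
\[
\Pi(c,\pm)=\begin{cases}(\psi^{\pm1}c,\pm)&\text{if }\psi^{\pm1}c\text{ is defined},\\ (c,\mp)&\text{otherwise}.\end{cases}
\]
The $\Pi$-orbit of $(c_0,+)$ is finite exactly when the forward orbit of $c_0$ is finite. Let $W$ be the permutation matrix of $\Pi$ with the column $(c_0,+)$ doubled. Then $A=W-\id$ defines a quadrant system.

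If the $\Pi$-orbit has finite length $n$, then $A'$ has the eigenvalue $2^{1/n}-1>0$. By Proposition~\ref{prop:dual} the system is not globally null-controllable. If the orbit is infinite, then $\|W^j\|\le2$ for all $j\ge0$, and so $\|e^{tA}\|\le2$ for $t\ge0$. Every solution of \eqref{eq:adj} then satisfies $\|u(t)\|\ge\|u(0)\|/2$, and the system is globally null-controllable.
\end{proof}

\section{Discussion of the results and further questions}\label{sec:disc}

For chains, Theorem~\ref{thm:main} shows that global null-controllability is the same for all $p\in(1,\infty]$. In particular, the energy constraint and the pointwise constraint give the same answer. The operator $B$ enters only through (K). This condition never holds for compact $B$, so the finite-dimensional controls mentioned in \cite{AIMR} cannot give null-controllability of all states.

The spaces $R_G$ have a direct meaning. Assume (K). By the proof of Proposition~\ref{prop:dual}, a state can be steered to $0$ for every $\rho>0$ exactly when it annihilates the initial values of all solutions of \eqref{eq:adj} in $L^q(0,\infty;\ell^2)$. The inclusion $R_G\subset N_G$ from Step~1 and formula \eqref{eq:nonzero} then identify $R_G$. It consists of those families $y\in V_G$ whose members $y(s)$, $s\in G$, can all be brought to rest by arbitrarily small controls, even when their eigenvalues have positive real part.

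Finite truncations do not detect this effect. For the Jordan block there are three different thresholds. The infinite system is asymptotically stable for $\mu\le-1$, its truncations are globally null-controllable for $\mu\le0$, and the infinite system is globally null-controllable for $\mu<1$.

We have not treated $p=1$, state spaces other than $\ell^2$, or couplings of infinite range. Lemma~\ref{lem:axis} uses Parseval's identity, so in another sequence space the definition of a stable face may have to change. For couplings of infinite range the symbol need not define an algebraic curve, and we do not know what should replace $\KK$. Finally, when the test fails we have described only the eigenvector families above. It would be useful to describe the whole subspace of states that can be steered to $0$ by arbitrarily small controls.

\end{document}
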